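\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[compress]{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert_1}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\bv}{\mathbf b}
\newcommand{\muv}{\bm\mu}
\newcommand{\nuv}{\bm\nu}

\title{Bottom-Up Service Provisioning in Edge-cloud Trees:
A Short Proof of the Feasibility Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a tree of datacenters in which every service chain must run on
one datacenter between its point of access and the root, with enough CPU
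to meet a target delay. For this setting, with M/M/1 processing delays,
Cohen, Chiasserini, Giaccone, and Scalosub proved that their Bottom-Up
algorithm, started on empty datacenters, places all the chains of any
feasible instance once capacities are multiplied by the ratio of the
largest per-chain CPU limit to the smallest CPU requirement. Their proof
goes through nine lemmas and an auxiliary algorithm that builds an
overloaded set of datacenters. We prove the same theorem, for the same
algorithm and factor, from one classical lemma and one counting argument.
The argument compares the algorithm with a feasible solution on a single
sub-tree. It needs neither the overloaded set nor the integrality
assumption of the original analysis.
\end{abstract}

\section{Introduction}
In an edge-cloud network, a service with a tight delay requirement has to
run near its user, whereas a more tolerant one may run anywhere on the way
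to the cloud. The farther a service is from its user, the more CPU it may
need to make up for the network delay. Deciding whether all services fit in
the datacenters is NP-hard~\cite{CCGS}, so it is natural to allow
{\em resource augmentation}: an algorithm may use $R$ times the capacity of
each datacenter, and must succeed whenever the original capacities suffice.

Cohen, Chiasserini, Giaccone, and Scalosub~\cite{CCGS} obtained such a
guarantee with two greedy procedures. {\em GetFeasibleAllocations} (GFA)
computes the CPU that each service chain needs on each datacenter, and
{\em Bottom-Up} (BU) places the chains. Their main
result~\cite[Theorem~15]{CCGS} states that, on a tree of initially empty
datacenters, BU succeeds on every feasible instance with
$R=\hat C/\tilde\mu$. Here $\hat C$ is the largest per-chain CPU limit and
$\tilde\mu$ is the smallest allocation returned by GFA. The proof takes four
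lemmas on GFA and five on BU. Its central step turns a failed run of BU into
an overloaded set of datacenters, by means of a marking algorithm and an
induction over the execution of that algorithm.

In this work, we show that this construction can be avoided. Specifically:
\begin{itemize}
\item We prove the theorem of~\cite{CCGS} by counting the chains in one
sub-tree, a lowest one in which BU has fallen behind a feasible solution.
The only lemma we use is the optimality of GFA, for which we include the
short classical proof.
\item We drop the assumption, made in the analysis of~\cite{CCGS}, that
every augmented capacity is an integer multiple of $\hat C$.
\item We observe that the same count, with weights, gives a second
guarantee. If every datacenter has capacity at least $\hat C$, and the
requirement of each chain varies by a factor of at most $\rho$ among the
datacenters that can serve it, then $R=\rho+1$ suffices.
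\end{itemize}

Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:overview} explains
the idea of the proof. We analyze GFA in Sec.~\ref{sec:alloc} and BU in
Sec.~\ref{sec:bu}. Sec.~\ref{sec:related} relates our argument to earlier
ones, and Sec.~\ref{sec:conc} concludes.

\section{Modeling the network and the services}\label{sec:model}
We use the model of~\cite{CCGS}, leaving out the costs, which do not affect
feasibility.

\subsection{Network and service chains}
The datacenters form a finite tree with vertex set $\Sc$ and root $r$.
Datacenter $s$ has a capacity of $C_s$ CPU units. We write $\Tc(s)$ for the
sub-tree consisting of $s$ and all its descendants, and $\Pc(s,s')$ for the
path from $s$ to $s'$, endpoints included.

Let $\Uc$ be a finite, non-empty set of service chains. Chain $u$ consists
of $h_u\ge1$ virtual machines (VMs), and enters the tree at its point of
access (PoA) $p^u\in\Sc$. The whole chain must be placed on one datacenter
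of $\Pc(p^u,r)$. It has a target delay $\Delta_u$ and a CPU limit
$\hat C_u$. We set $\hat C=\max_{u\in\Uc}\hat C_u$.

\subsection{Delay and feasibility}
\textbf{Computational delay.}
The $k$-th VM of $u$ is an M/M/1 queue with positive parameters
$\lambda^u_k$ (input rate), $\theta^u_k$ (work per bit), and $\gamma^u_k$
(bits per data unit). An {\em allocation} for $u$ is an integer vector
$\muv=(\mu_1,\dots,\mu_{h_u})$ with $\mu_k>\theta^u_k\lambda^u_k$ for all
$k$. It uses $\norm{\muv}=\sum_k\mu_k$ CPU units, and its delay is
\[
d^c(u,\muv)=\sum_{k=1}^{h_u}D^u_k(\mu_k),\qquad
D^u_k(x)=\frac{\gamma^u_k\theta^u_k}{x-\theta^u_k\lambda^u_k}.
\]

\textbf{Network delay.}
Placing $u$ on $s$ adds a delay $d^n(u,s)$, equal to a term that depends
only on $u$ plus the link delays from $p^u$ to $s$ and back. All we need is
that $d^n(u,s)$ does not decrease as $s$ moves towards the root.

\textbf{Constraints.}
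An allocation $\muv$ for $u$ is {\em valid} on $s\in\Pc(p^u,r)$ if
\[
d^c(u,\muv)+d^n(u,s)\le\Delta_u
\quad\text{and}\quad \norm{\muv}\le\hat C_u .
\]
A {\em solution} assigns to every chain a datacenter and an allocation that
is valid there. It is {\em $R$-feasible} if it uses at most $R\,C_s$ units
on every $s$. A {\em feasible} solution is a $1$-feasible one, i.e., it uses
no resource augmentation.

\section{Proof overview}\label{sec:overview}
The proof has one step for each of the two procedures.

\textbf{CPU allocation.}
Lemma~\ref{lem:gfa} shows that GFA misses no usable datacenter and wastes no
CPU. As a consequence, with $R=\hat C/\tilde\mu$ every datacenter has room
for as many chains as a feasible solution puts on it, whichever chains BU
happens to offer it.

\textbf{Chain placement.}
Suppose that BU fails at datacenter $t$. The sub-tree $\Tc(t)$ need not be
overloaded, since some of its branches may be idle. A proof that compares
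demand with capacity must therefore cut a suitable subset out of $\Tc(t)$.
We compare BU with a feasible solution instead. Idle branches then do no
harm: where BU serves all the demand, no solution can serve more. This lets
us work with whole sub-trees, and reach a contradiction at a single
datacenter (Theorem~\ref{thm:main}).

\section{Allocating the CPU units}\label{sec:alloc}
\subsection{The GFA algorithm}
GFA is restated in Alg.~\ref{alg:gfa}. It starts from the coordinate-wise
smallest allocation $\bv$, given by
$b_k=\lfloor\theta^u_k\lambda^u_k\rfloor+1$. It then adds one unit at a
time, to a VM with the largest delay reduction
\begin{align}
\delta^u_k(x)&=D^u_k(x)-D^u_k(x+1)\notag\\
&=\frac{\gamma^u_k\theta^u_k}
{(x-\theta^u_k\lambda^u_k)(x+1-\theta^u_k\lambda^u_k)}.\label{eq:delta}
\end{align}
The output is a prefix $\Sc_u$ of $\Pc(p^u,r)$, and an allocation
$\muv^{u,s}$ for each $s\in\Sc_u$. By the stopping rule, $\muv^{u,s}$ is
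valid on $s$. In both GFA and BU, ties may be broken arbitrarily.

\begin{algorithm}[t]
\caption{GFA~\cite{CCGS}, for one chain $u$}\label{alg:gfa}
\footnotesize
\begin{algorithmic}[1]
\State $\Sc_u\gets\emptyset$
\For{$s\in\Pc(p^u,r)$, starting at $p^u$}
  \State $\muv\gets\bv$
  \While{$d^c(u,\muv)+d^n(u,s)>\Delta_u$ \textbf{and}
         $\norm{\muv}\le\hat C_u$}
    \State add $1$ to a coordinate $\mu_k$ that maximizes
           $\delta^u_k(\mu_k)$
  \EndWhile
  \If{$\norm{\muv}>\hat C_u$}
    \State \textbf{stop} \Comment{discard $s$ and its ancestors}
  \EndIf
  \State add $s$ to $\Sc_u$, and set $\muv^{u,s}\gets\muv$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Optimality of the allocations}
GFA is an instance of marginal allocation~\cite{Fox,IK}, and the standard
argument for that method applies: the {\em while} loop merges sorted lists.

\begin{lemma}\label{lem:gfa}
If an allocation $\nuv$ for $u$ is valid on $s$, then $s\in\Sc_u$ and
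$\norm{\muv^{u,s}}\le\norm{\nuv}$.
\end{lemma}

\begin{IEEEproof}
For each VM $k$, consider the list
$\delta^u_k(b_k),\delta^u_k(b_k+1),\dots$, which is decreasing
by~\eqref{eq:delta}. Say that an allocation $\muv$ takes the first
$\mu_k-b_k$ entries of list $k$. By telescoping, $d^c(u,\muv)$ is
$d^c(u,\bv)$ minus the sum of all the entries taken. Allocation $\nuv$ takes
$n=\norm{\nuv}-\norm{\bv}$ entries. Since the lists are sorted, each
iteration of the {\em while} loop takes a largest remaining entry. After $n$
iterations the loop would thus hold $n$ largest entries, and have
$d^c(u,\muv)\le d^c(u,\nuv)$.

Hence, on any datacenter where $\nuv$ is valid, the loop ends within $n$
iterations, with $\norm{\muv}\le\norm{\nuv}\le\hat C_u$. By the monotonicity
of $d^n$, this covers all of $\Pc(p^u,s)$. So GFA reaches $s$ and adds it to
$\Sc_u$, with $\norm{\muv^{u,s}}\le\norm{\nuv}$.
\end{IEEEproof}

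\section{Finding a feasible placement}\label{sec:bu}
\subsection{Preliminaries}
We only consider instances that have a feasible solution. For these, every
$\Sc_u$ is non-empty by Lemma~\ref{lem:gfa}. Let $\overline s(u)$ be the
highest datacenter of $\Sc_u$, and let
\[
\tilde\mu=\min_{u\in\Uc,\ s\in\Sc_u}\norm{\muv^{u,s}}>0 .
\]

\subsection{The BU algorithm}
BU is restated in Alg.~\ref{alg:bu}, where $a_s$ is the residual capacity of
$s$. It visits each datacenter after its descendants, and {\em offers} it the
unplaced chains of its sub-tree, beginning with those that have the fewest
options higher up.

A chain $u$ that is still unplaced when offered to $\overline s(u)$ is either
accepted there or makes BU fail. Hence $u$ is only ever offered to
datacenters in $\Sc_u$, and a run that does not fail returns an $R$-feasible
solution.

\begin{algorithm}[t]
\caption{BU~\cite{CCGS}, with augmentation factor $R$}\label{alg:bu}
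\footnotesize
\begin{algorithmic}[1]
\State $a_s\gets R\,C_s$ for all $s\in\Sc$
\For{$s\in\Sc$ in depth-first order, children before their parent}
  \For{unplaced $u$ with $p^u\in\Tc(s)$, by non-decreasing
       $\abs{\Sc_u\setminus\Tc(s)}$}
    \If{$a_s\ge\norm{\muv^{u,s}}$} \Comment{$s$ accepts $u$}
      \State place $u$ on $s$ with allocation $\muv^{u,s}$
      \State $a_s\gets a_s-\norm{\muv^{u,s}}$
    \Else \Comment{$s$ rejects $u$}
      \If{$s=\overline s(u)$} \textbf{fail} at $s$ and halt \EndIf
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guaranteeing feasibility}
We can now prove~\cite[Theorem~15]{CCGS}.

\begin{theorem}\label{thm:main}
If a feasible solution exists without resource augmentation, then BU returns
an $R$-feasible solution for every
\[
R\ \ge\ \frac{\max_{u\in\Uc}\hat C_u}{\tilde\mu}.
\]
\end{theorem}

\begin{IEEEproof}
Fix a feasible solution $F$, and let $n_s$ be the number of chains it places
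on $s$. By Lemma~\ref{lem:gfa}, $F$ places each chain $u$ within $\Sc_u$ and
gives it at least $\tilde\mu$ units. Thus $C_s\ge n_s\tilde\mu$, and
$R\,C_s\ge n_s\hat C$. As BU gives each chain at most $\hat C$ units,
\begin{equation}\label{eq:room}
\text{$s$ rejects no chain before it has accepted $n_s$ chains.}
\end{equation}

Suppose that BU fails at $t$, and consider its placement at that moment. Call
a chain $u$ {\em urgent} if $\Sc_u\subseteq\Tc(t)$. Every $s\in\Tc(t)$ is
offered its urgent chains first, because a chain with $p^u\in\Tc(s)$ is
urgent iff $\abs{\Sc_u\setminus\Tc(s)}$ is at most the number of hops from
$s$ to $t$.

Say that $s$ {\em lags} if BU has placed fewer urgent chains in $\Tc(s)$ than
$F$ has. Datacenter $t$ lags, since $F$ places all the urgent chains in
$\Tc(t)$, while BU has failed on one of them. Choose a lagging $s\in\Tc(t)$
with no lagging child.

Subtracting the counts for the sub-trees of its children, we see that BU has
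placed fewer urgent chains on $s$ itself than $F$ has, and so fewer than
$n_s$. Since urgent chains are offered first, \eqref{eq:room} implies that
$s$ has rejected no urgent chain. So $s\ne t$, and BU has completed its visit
to $s$ with every urgent chain whose PoA is in $\Tc(s)$ placed in $\Tc(s)$.
But these are the only urgent chains that $F$ can place in $\Tc(s)$. Hence
$s$ does not lag, a contradiction.
\end{IEEEproof}

\subsection{A weighted variant}
The proof of the main theorem is now complete. As a by-product, counting the
chains with weights gives a bound that does not compare different chains with
each other. Let
\[
w_u=\min_{s\in\Sc_u}\norm{\muv^{u,s}},\qquad
\rho=\max_{u\in\Uc,\ s\in\Sc_u}\frac{\norm{\muv^{u,s}}}{w_u}.
\]
Here we use the condition $\hat C\le C_s$, which belongs to the model
of~\cite{CCGS} but was not needed above.

\begin{proposition}\label{prop:weighted}
If a feasible solution exists and $\hat C\le C_s$ for all $s$, then BU
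returns an $R$-feasible solution for every $R\ge\rho+1$.
\end{proposition}

\begin{IEEEproof}
Suppose that BU fails at $t$. Take $F$ and the urgent chains as before, but
count chain $u$ with weight $w_u>0$ in the definition of lagging. Again $t$
lags, and we choose a lagging $s\in\Tc(t)$ with no lagging child. By
Lemma~\ref{lem:gfa}, the chains that $F$ places on $s$ weigh at most $C_s$.
So the urgent chains that BU has placed on $s$ weigh less than $C_s$, and use
less than $\rho\,C_s$ units. As they come first, $a_s>C_s\ge\hat C$ whenever
an urgent chain was offered to $s$, and none was rejected. As in
Theorem~\ref{thm:main}, this means that $s$ does not lag, a contradiction.
\end{IEEEproof}

\section{Related work}\label{sec:related}
The model, both algorithms, and the statement of Theorem~\ref{thm:main} are
from~\cite{CCGS}. A journal version appeared as~\cite{CCGSj}; our numbering
and comparisons refer only to~\cite{CCGS}. There, Lemmas~4--7 and Corollary~8
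establish the optimality of GFA by an exchange argument and a bound on the
$\ell_\infty$ distance to an optimal allocation. Lemmas~10--14 and
Algorithm~3 then analyze BU through almost-full datacenters and potential
placement trees, assuming that $R\,C_s/\hat C$ is an integer. Our
Lemma~\ref{lem:gfa} replaces the first group, and the proof of
Theorem~\ref{thm:main} replaces the second. The longer route does give
something that ours does not, namely an explicit overloaded set when BU
fails. The later works~\cite{DAPP,DASDEC} develop distributed protocols
around the same bottom-up rule. We know of no earlier proof of
Theorem~\ref{thm:main} simpler than that of~\cite{CCGS}.

Greedy allocation under a separable convex objective is
classical~\cite{Fox,IK}. We claim no novelty for the argument of
Lemma~\ref{lem:gfa}, and include it so that the proof is self-contained.

On a path with equal demands, the rule used by BU is Glover's rule for
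matching in convex bipartite graphs~\cite{Glover}. Maack, Pukrop, and
Rodriguez Rasmussen~\cite[Lemma~2]{MPR} analyze this ``least flexible first''
rule for machines on a path and machine-independent job sizes. They obtain
a factor of~$2$, which corresponds to $\rho=1$ in
Proposition~\ref{prop:weighted}. Their proof restricts attention to the jobs
whose last eligible machine is no later than the point of failure. This is a
familiar device in deadline scheduling, and our urgent chains are its
analogue on a tree. Like~\cite{CCGS}, they go on to exhibit an overloaded
set, which on a path is an interval. We use instead the ``greedy stays
ahead'' pattern~\cite[Sec.~4.1]{KT}. Our contribution is to notice that the
number of urgent chains placed in a sub-tree is a measure in which BU stays
ahead.

Finally, rounding a linear program as in Lenstra, Shmoys, and
Tardos~\cite{LST} exceeds each capacity by at most one job, with no need for
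a tree structure. That result concerns a different algorithm, and does not
give a guarantee for BU.

\section{Conclusions}\label{sec:conc}
We gave a short, self-contained proof that, on a tree of datacenters, BU
solves every feasible instance with resource augmentation
$\hat C/\tilde\mu$. Beyond the optimality of GFA, the proof rests on two
facts: each datacenter has room for as many chains as a feasible solution
assigns to it, and it is offered the urgent chains first. Weighting the same
count yields the factor $\rho+1$ when every capacity is at least $\hat C$.

\end{document}
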